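\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}
\begin{document}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}

\title{Gibbs and Shannon entropies of networks: The gap under local linear constraints, phase by phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gibbs entropy of a network ensemble with hard constraints falls short of the Shannon entropy of the canonical ensemble with the same link probabilities. The formulas proposed for this gap are false for general constraints. We show how they are restored by splitting the ensemble into phases. Consider networks of $N$ nodes and any $K$ integer linear constraints in which each pair of nodes has bounded total weight. For every feasible value of the constraints, the gap of a phase is $\frac12\log\det(1+Q)$ with mean error $O(K+\log\log N)$, where $Q$ is the canonical covariance of the constraints in that phase. For constraints that fix link counts $b_k$ of bounded mean, $e^{o(K)}$ phases suffice, and outside a set of vanishing weight every phase with small link probabilities and weakly overlapping constraints has gap $\sum_k\log(b_k!\,e^{b_k}/b_k^{b_k})+o(K)$. For an arbitrary ensemble, the least entropy cost of a splitting equals, up to universal constants, the mutual information between two random halves of the adjacency matrix.
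\end{abstract}

\maketitle

A real network is usually interpreted by comparing it with all the networks that share some of its features, such as degrees, communities or link lengths. The logarithm of their number measures how much these features leave undetermined \cite{Bianconi}. An information theory of networks needs a rule for this quantity that does not have to be proved anew for each list of features.

Anand and Bianconi \cite{AB} approached the question through two entropies. The Gibbs entropy $N\Sigma$ counts the networks that satisfy the constraints exactly. The Shannon entropy $S$ belongs to the canonical ensemble, in which links are independent and have the same marginal probabilities. They computed $S-N\Sigma$ for a fixed number of links and for sparse degree sequences, and asserted that it is extensive whenever the number of constraints is. Two general formulas have since been proposed. The cavity method suggests that in a sparse network a constraint fixing a link count $b$ contributes $\log(b!\,e^b/b^b)$ \cite{cavity}. A saddle-point argument suggests that the total is $\frac12\log\det(2\pi Q)$, with $Q$ the canonical covariance of the constraints \cite{SG}.

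These predictions have been confirmed for degrees and communities in various regimes \cite{noneq}, and the enumeration of graphs by degrees is highly developed \cite{degrees}. For bipartite degree constraints there are also bounds valid for all feasible values \cite{bipartite}. Results for wider classes of constraints assume analytic regularity \cite{BH}, symmetry and local decodability \cite{KLP}, or quasirandomness or large minimum degree \cite{designs}. Some restriction is to be expected. Even when each variable enters only three constraints, it is NP-complete to decide whether the ensemble is nonempty.

A separate line of work represents a distribution as a mixture of nearly independent ones, often by revealing a few variables \cite{pinning}. The closest result is Austin's \cite{Austin}, whose bounds depend on the dual total correlation. That quantity is too large for hard linear constraints. When each link is determined by all the others, it equals the whole entropy $N\Sigma$.

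Here we first determine the cost of splitting an arbitrary ensemble into nearly canonical phases (Theorem 1). Second, for linear constraints with bounded integer columns, we prove the determinant formula phase by phase, with mean error $O(K+\log\log N)$ and no assumption beyond feasibility (Theorem 2). Third, for counting constraints of bounded mean value, we prove the cavity formula with error $o(K)$ in typical phases of small overlap (Theorem 3). Finally we show that, in these settings, the maximum-entropy versions of the formulas fail only through a displacement of one-link probabilities.

{\it Gibbs entropy of a constrained network ensemble.}
Let $E$ be the set of pairs of $N\ge3$ nodes, so that a simple network is a vector $x\in\{0,1\}^E$. A microcanonical ensemble is a nonempty set $\Omega$ of networks with the uniform distribution, and $N\Sigma=\log|\Omega|$. It is defined by $K\ge1$ {\it linear constraints} if
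\begin{equation}
\Omega=\{x\in\{0,1\}^E:\ Ax=b\},\qquad \|a_e\|_1\le r\quad\mbox{for all }e\in E,
\label{lin}
\end{equation}
where $A$ is an integer matrix with columns $a_e\in\mathbb{Z}^K$ and $r\geq1$ is an integer. The constraints are {\it local} when $r$ is bounded. They are {\it counting constraints} when $A$ has entries $0$ and $1$, so that constraint $k$ fixes the number $b_k$ of links in a set $E_k\subset E$. All the linear constraints tabulated in \cite{AB} are of this kind (Table \ref{tab}). Logarithms are natural, and $C$ denotes absolute constants.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lcc}
Prescribed quantities & $K$ & $r$\\ \hline
Number of links & $1$ & $1$\\
Links within and between $n_c$ communities & $n_c(n_c+1)/2$ & $1$\\
Degrees & $N$ & $2$\\
Degrees and communities & $N+n_c(n_c+1)/2$ & $3$\\
Degrees and links at each of $n_d$ distances & $N+n_d$ & $3$\\
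Degrees, communities and distances & $N+n_c(n_c+1)/2+n_d$ & $4$
\end{tabular}
\end{ruledtabular}
\caption{Examples of local counting constraints.}
\label{tab}
\end{table}

{\it Shannon entropy of an ensemble and of its phases.}
Let $X$ be uniform on $\Omega$ and $p_e=\Pr(X_e=1)$. As in \cite{AB}, the conjugate canonical ensemble is the product measure $\Pi$ with these marginals. With $h$ the binary entropy, put
\[
S(p)=\sum_eh(p_e),\qquad Q(p)=\sum_ep_e(1-p_e)\,a_ea_e^{\top},\qquad \Lambda(p)=\tfrac12\log\det\big(1+Q(p)\big).
\]
The {\it gap} is $\Delta(\Omega)=S(p)-\log|\Omega|$. It is the relative entropy of the law of $X$ with respect to $\Pi$. We write $D(q\|p)$ for the sum of the binary relative entropies ${\rm kl}(q_e,p_e)$ over the pairs on which $q$ is defined.

No formula in terms of $\Lambda$ can hold for every ensemble. Take one pair and disjoint sets $G_i,G_i'$ of $2^i$ further pairs, $0\le i\le n$. Let $y,y_i,y_i'$ count the links they carry. Forbid all other links and impose
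\[
y+y_0=y+y_0'=1,\qquad y_i+y_i'+y_{i+1}=y_i+y_i'+y_{i+1}'=2^{i+1}\quad(i<n).
\]
Here $r=3$ and $K=2n+3$. The sets must be alternately full and empty, so there are two solutions, and $2^{n+2}-1$ pairs have marginal $1/2$. If $2^n$ is of order $N$, the gap is extensive although $K=O(\log N)$ and $\Lambda=O(\log^2N)$.

The gap in this example disappears when the two solutions are separated. We therefore consider partitions of $\Omega$ into subsets $\Omega_j$, called {\it phases}. Each has its own marginals $p_j$ and its own $S_j$, $\Delta_j$ and $\Lambda_j$. Brackets denote averages with the weights $|\Omega_j|/|\Omega|$, and $J$ is the phase containing $X$. Then
\begin{equation}
N\Sigma=H(J)+\avg{S_j}-\avg{\Delta_j}.
\label{split}
\end{equation}
We define the {\it complexity} of the ensemble as
\[
\cC=\min\big[H(J)+\avg{\Delta_j}\big],
\]
and call a minimizing partition {\it optimal}. Thus $\cC=o(N)$ means that the two entropies per node agree once the phase has been named, at a cost $o(N)$.

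{\it Entropy of a partially observed network.}
Give the pairs independent uniform labels in $[0,1]$, independent of $X$, and let $T_t$ be the set of pairs with label below $t$. Entropies are computed for fixed labels, and $\EE$ averages over all remaining randomness. Define
\[
f(t)=\EE H(X_{T_t}),\qquad s(t)=f'(t)=\sum_e\EE H(X_e\,|\,X_{T_t\setminus e}).
\]
These functions are familiar in information and coding theory \cite{Han}. We have $f(0)=0$, $f(1)=\log|\Omega|$ and $s(0)=S(p)$. Conditioning reduces entropy, so $\nu(du)=-s'(u)\,du$ is a nonnegative measure. For $t\le1/2$, the mean mutual information between $X_{T_t}$ and the rest of the network is
\begin{equation}
\cI_t=f(t)+f(1-t)-f(1)=\int_0^ts-\int_{1-t}^1s=\int_0^1\min(u,t,1-u)\,\nu(du).
\label{It}
\end{equation}
We write $\cI=\cI_{1/2}$. It is a relative of the neural complexity of \cite{TSE}.

The {\it residual ensemble} $\Omega^t$ is the random set of completions, on $E\setminus T_t$, of the observed $X_{T_t}$. Let $p^t$ be its marginals and $s^t$ its function $s$. By the chain rule its function $f$ has mean $f(t+(1-t)u)-f(t)$ at $u$. Hence
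\begin{equation}
\EE s^t(u)=(1-t)\,s\big(t+(1-t)u\big),\quad
\EE\Delta(\Omega^t)=\int_t^1(1-u)\,\nu(du),\quad
\EE\,\cI(\Omega^t)=\int_t^1\min(u-t,1-u)\,\nu(du).
\label{res}
\end{equation}
Writing conditional mutual information as a mean relative entropy gives, for $t\le t'$,
\begin{equation}
\EE D(p^{t'}\|p^t)=(1-t')\,[s(t)-s(t')].
\label{kl}
\end{equation}

Linear constraints have one more property. The partial sum $A_TX_T=\sum_{e\in T}a_eX_e$ is a function of $X_T$ and also of $X_{E\setminus T}$. Given its value, $X$ is uniform on a product set. Therefore, for the ensembles (\ref{lin}),
\begin{equation}
I(X_T;X_{E\setminus T})=H(A_TX_T).
\label{cut}
\end{equation}
Their residual ensembles are again of the form (\ref{lin}), on fewer pairs.

{\it Comparison between the entropies of an arbitrary ensemble.}
Our first result allows any constraints, including nonlinear ones such as triangle counts. Put $d=s(1/6)-s(5/6)$. By (\ref{It}), $d\le6\,\cI$.

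\medskip\noindent{\bf Theorem 1.} {\it Every microcanonical ensemble satisfies}
\[
\cI\le\cC\le\cI+2d+2\log(1+4\cI)+8.
\]
{\it In particular, $\cC=o(N)$ if and only if $\cI=o(N)$.}

\medskip\noindent{\it Proof.} By (\ref{split}), any partition has
\begin{equation}
H(J)+\avg{\Delta_j}=\sum_eH(X_e|J)+2H(J)-f(1).
\label{cost}
\end{equation}
Take $T=T_{1/2}$. Since $H(J|X_T)-H(X_T|J)=H(J)-H(X_T)$,
\begin{equation}
H(J)+\avg{\Delta_j}-\cI=2\,\EE H(J|X_T)+2\,\EE\Big[\sum_{e\in T}H(X_e|J)-H(X_T|J)\Big].
\label{excess}
\end{equation}
Both terms are nonnegative, which gives the lower bound.

For the upper bound we use conditionally independent copies, a device from the theory of information inequalities \cite{copy}. Assign the pairs independently and uniformly to six blocks. In this proof, numerical subscripts on $X$ denote restriction to blocks. The increments $f_i=f(i/6)-f((i-1)/6)$ are nonincreasing, and
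\begin{equation}
s(1/6)\ge6f_2\ge\dots\ge6f_5\ge s(5/6).
\label{incr}
\end{equation}
Given the blocks and $X$, draw $W_1$ from the conditional law of $X_5$ given $X_{1234}$. Independently, draw $W_2$ from the conditional law of $X_1$ given $X_{3456}$. Let $W=(W_1,W_2)$.

The pair $(W_1,X_{1234})$ has the law of $(X_5,X_{1234})$, and $(W_2,X_{3456})$ has the law of $(X_1,X_{3456})$. Conditioning only on $W_1$ in the first four blocks and only on $W_2$ in the last two, we obtain
\[
\EE\sum_eH(X_e|W)\le s(1/6).
\]
Also $\EE I(W_1;X)=\EE I(X_5;X_{1234})=f_1-f_5$. The second copy adds little information. By the chain rule,
\[
I(W_2;X|W_1)\le I(X_3;X_4|W_1)+I(W_2;X|X_4,W_1)+I(W_2;X|X_3,W_1).
\]
The first term equals $I(X_3;X_4|X_5)$ and has mean $f_2-f_3$. For $i=3,4$ we have $I(W_2;X|X_i,W_1)\le I(W_2;X,W_1|X_i)=I(X_1;X_{3456}|X_i)$, which has mean $f_2-f_5$. Hence
\[
\EE I(W;X)\le f_1-f_5+d/2\le4\,\cI,
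\]
where we used $f_1-f_5\le f_1-f_6=\cI_{1/6}\le\cI$. Since $\cI=2(f_1+f_2+f_3)-f(1)$, (\ref{incr}) gives
\[
\EE\Big[\sum_eH(X_e|W)+2I(W;X)\Big]-f(1)\le\cI+s(1/6)-2(f_2+f_3+f_5)+d\le\cI+2d.
\]

It remains to replace $W$ by a function of $X$. The strong functional representation lemma \cite{LEG} states that, for any two finite random variables $X,W$, one can realize $W=g(X,Z)$ with $Z$ independent of $X$ and
\[
H(W|Z)\le I(W;X)+\log(1+I(W;X))+4.
\]
(The bound is given there in bits, which implies it in natural units.) Each choice of blocks and each value $z$ define a partition $J=g(X,z)$. Average (\ref{cost}) over these choices, using $H(X_e|W,Z)\le H(X_e|W)$ and the concavity of the logarithm. The average is at most the stated bound, so some partition attains the bound. $\square$

Identity (\ref{excess}) justifies the word ``phase''. For an optimal partition, up to the error in Theorem 1, a random half of the network reveals the phase, and given the phase the links in that half are independent. The proof applies unchanged to any distribution on a finite product space, with entropies in place of logarithms of cardinalities.

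{\it Comparison between the entropies under linear constraints.}
For local constraints we will show that $d=O(K)$, whatever the number of links and the value of $b$. This leads to the determinant formula.

\medskip\noindent{\bf Theorem 2.} {\it Let $\Omega$ be any nonempty ensemble of the form (\ref{lin}), with marginals $p$, and let $\cE=K\log(2r)+\log\log N$. Every optimal partition satisfies}
\[
\avg{|\Delta_j-\Lambda_j|}\le C\cE,\qquad H(J)\le\Lambda(p)-\avg{\Lambda_j}+C\cE.
\]
{\it Consequently}
\[
N\Sigma=H(J)+\Big\langle S_j-\tfrac12\log\det\big(1+Q(p_j)\big)\Big\rangle+O(\cE).
\]

We need three lemmas. The first bounds the gap from below, and the partial sums from above, by the same determinant.

\medskip\noindent{\bf Lemma 1.} {\it Let $X$ be uniform on a nonempty set $\Omega'\subset\{0,1\}^{E'}$, $E'\subset E$, on which $Ax$ is constant. Let $p$ be its marginals and $Q=Q(p)$. Then, for $\lambda\ge1$ and $T=T_{1/2}\cap E'$,}
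\begin{align}
\Delta(\Omega')&\ge\lambda^{-1}\big[\tfrac12\log\det(1+\lambda Q)-K\log(5r)\big],\label{low}\\
\EE H(A_TX_T)&\le\Lambda(p)+K.\label{up}
\end{align}

\noindent{\it Proof.} Let $v_e=p_e(1-p_e)$ and $V(\theta)=\sum_ev_e\|a_e\cdot\theta\|^2$, where $\|\cdot\|$ is the distance to $\mathbb{Z}$. Jensen's inequality gives $e^{-\Delta(\Omega')}\le\Pi(\Omega')$. Fourier inversion and $|1-p_e+p_ee^{2\pi i\varphi}|\le e^{-8v_e\|\varphi\|^2}$ give
\[
\Pi(\Omega')\le\int_{[0,1]^K}e^{-8V}d\theta\le\Big(\int_{[0,1]^K}e^{-8\lambda V}d\theta\Big)^{1/\lambda}.
\]
Divide $[0,1]^K$ into $(2r)^K$ closed cubes of side $1/(2r)$. In one cube let $\theta_0$ minimize $V$, and put $u=\theta-\theta_0$. Since $|a_e\cdot u|\le1/2$, we have $u^{\top}Qu=V(u)\le2V(\theta)+2V(\theta_0)\le4V(\theta)$. Also $|u|^2\le K/4$. The cube therefore contributes at most
\[
e^{K/2}\int_{\mathbb{R}^K}e^{-2u^{\top}(1+\lambda Q)u}du=(\pi e/2)^{K/2}\det(1+\lambda Q)^{-1/2}.
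\]
As $2\sqrt{\pi e/2}<5$, this proves (\ref{low}).

For (\ref{up}), write $A_TX_T=\frac12AX+\frac12\sum_e\xi_ea_eX_e$, where the $\xi_e$ are independent random signs. The first term is constant, so $\EE\,{\rm Cov}(A_TX_T)=Q/4$. Any random vector $Y\in\mathbb{Z}^K$ has $H(Y)\le\frac12\log\det[2\pi e({\rm Cov}\,Y+\frac1{12})]$, by the Gaussian bound for $Y$ plus a uniform point of the unit cube. Concavity of $\log\det$ bounds the mean entropy by $\Lambda(p)+\frac K2\log(\pi e/2)$. $\square$

\medskip\noindent{\bf Lemma 2.} {\it (a) If $p,q$ are defined on the same pairs, then}
\[
|\Lambda(p)-\Lambda(q)|\le\tfrac K2\log\big(2+4r^2D(q\|p)/K\big).
\]
{\it (b) If each pair is retained independently with probability $\alpha\ge1/6$, then $\Lambda(p)$ decreases on average by at most $CK\log(2r)$.}

\medskip\noindent{\it Proof.} (a) The Hellinger bound $(\sqrt{p_e}-\sqrt{q_e})^2+(\sqrt{1-p_e}-\sqrt{1-q_e})^2\le{\rm kl}(q_e,p_e)$ implies
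\[
p_e(1-p_e)\le2q_e(1-q_e)+4\,{\rm kl}(q_e,p_e).
\]
Thus $1+Q(p)\le2(1+Q(q))+R$, with $R$ positive semidefinite and ${\rm Tr}\,R\le4r^2D(q\|p)$. Conjugate by $(1+Q(q))^{-1/2}$, which does not increase ${\rm Tr}\,R$, and apply the arithmetic--geometric mean inequality to the eigenvalues. This bounds $\Lambda(p)-\Lambda(q)$. The Hellinger distance is symmetric, so the same argument bounds $\Lambda(q)-\Lambda(p)$.

(b) Let $Q_U$ be the part of $Q(p)$ coming from $U\subset E$, and $F(U)=\log\det(1+Q_U)$. For $e\in U$, the rank-one update formulas give $F(U)-F(U\setminus e)=\log(1+z_e)$, where
\[
z_e=p_e(1-p_e)\,a_e^{\top}(1+Q_{U\setminus e})^{-1}a_e\le r^2,\qquad
\sum_{e\in U}\frac{z_e}{1+z_e}={\rm Tr}\,\frac{Q_U}{1+Q_U}\le K.
\]
We have $\log(1+z)\le[1+\log(1+z)]\,z/(1+z)$. For the retained set $U$ it follows that
\[
\frac{d}{d\alpha}\EE F(U)=\frac1\alpha\,\EE\sum_{e\in U}\log(1+z_e)\le\frac K\alpha\big[1+\log(1+r^2)\big].
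\]
Integrate from $\alpha$ to $1$. $\square$

\medskip\noindent{\bf Lemma 3.} {\it Every ensemble (\ref{lin}) has $d\le CK\log(2r)$.}

\medskip\noindent{\it Proof.} Put $\phi(t)=[s(t)-s(5/6)]/K$ and let $0<t\le1/12$. By (\ref{res}),
\[
\EE\,\cI(\Omega^t)-\EE\Delta(\Omega^{5/6})=\int_t^{5/6}\min(u-t,1-u)\,\nu(du)\ge tK\phi(2t).
\]
By (\ref{cut}) and Lemma 1, the left side is at most $\EE\Lambda(p^t)-\EE\Lambda(p^{5/6})+CK\log(2r)$.

We pass from $p^t$ to $p^{5/6}$ in two steps. First restrict $p^t$ to $E\setminus T_{5/6}$. Given $T_t$ and $X_{T_t}$, this retains pairs independently with probability at least $1/6$, so Lemma 2(b) applies. Then use Lemma 2(a), Eq.~(\ref{kl}) and Jensen's inequality. The result is
\begin{equation}
t\,\phi(2t)\le C\log(2r)+\tfrac12\log\big(1+\phi(t)\big).
\label{boot}
\end{equation}

Let $t$ maximize $t^2\phi(2t)$ on $[0,1/12]$, with maximum $M$. We may assume $M>0$. Comparison with $t/2$ gives $\phi(t)\le4M/t^2$. Multiplying (\ref{boot}) by $t$, we get
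\[
M\le C\log(2r)+t\log(2/t)+\tfrac t2\log(1+M)\le C\log(2r)+1+M/24.
\]
Hence $M\le C\log(2r)$, and $d=K\phi(1/6)\le144MK$. $\square$

\medskip\noindent{\it Proof of Theorem 2.} By (\ref{cut}) and (\ref{up}),
\begin{equation}
\cI\le\Lambda(p)+K\le K+\tfrac K2\log\big(1+{\rm Tr}\,Q(p)/K\big).
\label{Ibound}
\end{equation}
Since ${\rm Tr}\,Q(p)\le r^2N^2$, we have $\log(1+4\cI)\le C\cE$. Theorem 1 and Lemma 3 now give
\begin{equation}
H(J)+\avg{\Delta_j}\le\cI+C\cE.
\label{opt}
\end{equation}
Apply (\ref{cut}) to $\Omega$ and (\ref{up}) to each phase:
\[
\cI=\EE H(A_TX_T)\le H(J)+\EE H(A_TX_T|J)\le H(J)+\avg{\Lambda_j}+K.
\]
Thus $\avg{\Delta_j-\Lambda_j}\le C\cE$. By (\ref{low}) with $\lambda=1$, every phase has $\Delta_j-\Lambda_j\ge-K\log(5r)$, which proves the first claim. The second follows from this lower bound, (\ref{Ibound}) and (\ref{opt}). The last follows from (\ref{split}). $\square$

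These bounds also give a general form of the dichotomy in \cite{AB}. Suppose that $r$ is bounded and the mean number of links is $O(N)$, so that ${\rm Tr}\,Q=O(N)$. By (\ref{Ibound}) and Theorem 1, $K=o(N)$ implies $\cC=o(N)$, and $K=O(N)$ implies $\cC=O(N)$. In the latter case, any phase whose covariance has $cN$ eigenvalues above a constant $c>0$ has an extensive gap, by (\ref{low}) with a large constant $\lambda$.

{\it Comparison between the entropies of sparse ensembles with counting constraints.}
When the values $b_k$ have bounded mean, the error in Theorem 2 is as large as the main term. We now find the exact coefficient. Let $\omega(n)=\log(n!\,e^n/n^n)$, with $\omega(0)=0$. For a vector $p$ of marginals write $p(U)=\sum_{e\in U}p_e$, and define the {\it overlap}
\[
\chi(p)=\sum_ep_e^2+\sum_{k\ne l}\frac{p(E_k\cap E_l)^2}{b_kb_l},
\]
omitting terms with $b_kb_l=0$. It is small when individual links are unlikely and different constraints are weakly correlated. For example, regular networks of bounded degree have $\chi=O(1)$ and $K=N$.

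\medskip\noindent{\bf Theorem 3.} {\it For all $r,\beta\ge1$ and $0<\varepsilon<1$ there is $\delta>0$ with the following property. Let $\Omega$ be any nonempty ensemble (\ref{lin}) with counting constraints and $\sum_kb_k\le\beta K$. Then $\Omega$ has a partition in which every phase outside a family of total weight at most $\varepsilon$ satisfies $|\Omega_j|\ge e^{-\varepsilon K}|\Omega|$ and, if $\chi(p_j)\le\delta K$, also}
\begin{equation}
\Big|\Delta_j-\sum_k\omega(b_k)\Big|\le\varepsilon K,\qquad
\Big|N\Sigma-S_j+\sum_k\omega(b_k)\Big|\le\varepsilon K.
\label{cav}
\end{equation}

The proof adds to $s$ an explicit function $\gamma$. A prediction argument shows that $s+\gamma$ is almost nonincreasing. Identity (\ref{cut}) shows that it is on average at least as large near $1$ as near $0$. It must then be almost constant.

To define $\gamma$, let $R_u$ count how many of $n$ independent uniform labels are at least $u$. Then $Z_u=R_u/(1-u)$ is a martingale with mean $n$. Put
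\[
\gamma_n(u)=\EE\big[Z_u\log(Z_u/n)\big],\qquad\gamma_0=0.
\]
Convexity, the inequality $\log z\le z-1$ and the bound $Z_u\le n/(1-u)$ give
\begin{equation}
0\le\gamma_n(u)\le\min\Big\{\frac u{1-u},\ -n\log(1-u)\Big\}.
\label{gbound}
\end{equation}
For $u'=u+(1-u)t$, the martingale property gives
\begin{equation}
\EE\gamma_{R_u}(t)=(1-u)\,\EE\big[Z_{u'}\log(Z_{u'}/Z_u)\big]=(1-u)\big[\gamma_n(u')-\gamma_n(u)\big].
\label{gmart}
\end{equation}
The count $R_u$ drops by one at rate $Z_u$, so $\gamma_n(u)=-\frac d{du}\EE\log R_u!-n\log(1-u)-n\log n$. Integrating, and using that $R_{1-t}$ has the law of $n-R_t$, we find
\begin{equation}
\int_0^1\gamma_n=\omega(n),\qquad
\int_{1-t}^1\gamma_n-\int_0^t\gamma_n=nh(t)-\EE\log\binom n{R_t}=H\big({\rm Bin}(n,t)\big).
\label{gint}
\end{equation}

A {\it subsystem} is a nonempty set $\Omega'=\{x\in\{0,1\}^{E'}:Ax=b'\}$ with $E'\subset E$ and $0\le b'\le b$. Residual ensembles of subsystems are subsystems. Their overlap is always computed with the original $b$, and with marginals extended by zero. Given $X$, each coordinate of $A_{T_t}X_{T_t}$ is binomial. Hence (\ref{cut}) and subadditivity give, for any subsystem,
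\begin{equation}
\cI_t\le\sum_kH\big({\rm Bin}(b_k',t)\big)\le\beta K.
\label{Ibin}
\end{equation}

The next lemma is a version of the entropy method of \cite{entropymethod}.

\medskip\noindent{\bf Lemma 4.} {\it For a subsystem with marginals $p$, and for $B\ge1$ and $0\le t<1$,}
\[
s(0)-s(t)\ge\sum_{k:\,b_k\le B}\gamma_{b_k'}(t)-(1-t)^{-r}B^2\chi(p).
\]

\noindent{\it Proof.} The left side is $\sum_eI(X_e;Y_e)$, where $Y_e$ records the set $T_t\setminus e$ and the values of $X$ on it. Fix $e$ with $p_e>0$. Let $K_e$ be the set of constraints $k$ with $e\in E_k$ and $b_k\le B$. Let $R_k^e$ be $b_k'$ minus the number of links of $E_k$ seen in $Y_e$, and put
\[
F_e=\prod_{k\in K_e}\frac{R^e_k}{(1-t)b_k'}\le(1-t)^{-r}.
\]
The variational bound for relative entropy states that $I(X_e;Y_e)\ge\EE\psi(X_e,Y_e)-\EE e^{\psi(X_e',Y_e)}+1$, where $X_e'$ is an independent copy of $X_e$. Take $\psi(1,Y_e)=\log F_e$ and $\psi(0,Y_e)=0$. This gives
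\[
I(X_e;Y_e)\ge p_e\,\EE[\log F_e\,|\,X_e=1]-p_e(\EE F_e-1).
\]
Given $X_e=1$, the variable $R^e_k$ has the size-biased law $1+{\rm Bin}(b_k'-1,1-t)$. Its factor therefore contributes $\gamma_{b_k'}(t)/b_k'$ to the conditional mean. Since $p(E_k)=b_k'$, summation over $e$ produces the main term.

Suppose that $X_e=0$ and that no link of $X$ lies in two constraints of $K_e$. Given such an $X$, the factors of $F_e$ are independent with mean one. Hence
\[
\EE F_e-1\le(1-t)^{-r}\Big[p_e+\sum_{k\ne l\in K_e}p(E_k\cap E_l)\Big].
\]
Multiplying by $p_e$ and summing gives at most $(1-t)^{-r}B^2\chi(p)$. $\square$

\medskip\noindent{\bf Lemma 5.} {\it Let $p,q$ be vectors of probabilities, with $q$ defined on a subset of the domain of $p$ and $Aq\le b$. For $M\ge3$,}
\[
\chi(q)\le M^2\chi(p)+\frac{r^2D(q\|p)}{\log M-1}.
\]

\noindent{\it Proof.} Each term of $\chi(q)$ has the form $c\,q(U)^2$ with $c\,q(U)\le1$, and each pair belongs to at most $r^2$ of the sets $U$. If $q(U)\le Mp(U)$, the term is at most $M^2c\,p(U)^2$. Otherwise bound it by $q(U)$. The inequality ${\rm kl}(q_e,p_e)\ge q_e\log(q_e/p_e)-q_e$ and the log-sum inequality then show that the pairs in $U$ contribute at least $q(U)(\log M-1)$ to $D(q\|p)$. $\square$

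\medskip\noindent{\bf Lemma 6.} {\it Given $r,\beta$, $0<\tau\le1/2$ and $0<\varepsilon<1$, there is $\delta>0$ such that every subsystem with $s(0)-s(\tau)\le\varepsilon K$ and $\chi(p)\le\delta K$ satisfies $|\Delta(\Omega')-\sum_k\omega(b_k')|\le2\varepsilon K$.}

\medskip\noindent{\it Proof.} Let $\gamma=\sum_k\gamma_{b_k'}$ and $\sigma=s+\gamma$. By (\ref{gint}),
\begin{equation}
\Delta(\Omega')-\sum_k\omega(b_k')=\sigma(0)-\int_0^1\sigma.
\label{goal}
\end{equation}
Equations (\ref{It}), (\ref{gint}) and (\ref{Ibin}) give
\begin{equation}
\bar\sigma:=\frac1\tau\int_{1-\tau}^1\sigma\ \ge\ \frac1\tau\int_0^\tau\sigma\ \ge\ s(\tau)\ \ge\ \sigma(0)-\varepsilon K.
\label{ends}
\end{equation}

By (\ref{gbound}) we can choose $0<\eta<\tau$, depending only on $\beta,\tau,\varepsilon$, so that $\int_{1-\eta}^1\gamma\le\varepsilon\tau K/2$. By (\ref{It}) and (\ref{Ibin}), $s(0)-s(1-\eta)\le\varepsilon K+\cI/\eta\le2\beta K/\eta$. Lemma 5 and (\ref{kl}) then give, for $u\le1-\eta$,
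\[
\EE\chi(p^u)\le M^2\delta K+\frac{2r^2\beta K}{\eta(\log M-1)}.
\]

Let $u\le u'\le1-\eta$. Apply Lemma 4 to the residual ensemble at $u$, with $t=(u'-u)/(1-u)$, so that $1-t\ge\eta$. Average using (\ref{res}) and (\ref{gmart}), and divide by $1-u\ge\eta$. At most $\beta K/B$ constraints have $b_k>B$, and each contributes at most $1/\eta$ to $\gamma(u')$. Therefore
\[
\sigma(u')-\sigma(u)\le\frac{\beta K}{B\eta}+\eta^{-r-1}B^2\,\EE\chi(p^u).
\]
Choose $B$ large, then $M$ large, then $\delta$ small, so that the right side is at most $\varepsilon K/2$. For $u'>1-\eta$, monotonicity of $s$ gives $\sigma(u')\le\sigma(1-\eta)+\gamma(u')$. Thus, for $u\le1-\eta$ and $u\le u'<1$,
\begin{equation}
\sigma(u')\le\sigma(u)+\varepsilon K/2+\gamma(u')\,{\bf 1}_{u'>1-\eta}.
\label{mono}
\end{equation}

Integrating (\ref{mono}) with $u=0$ gives $\int_0^1\sigma\le\sigma(0)+\varepsilon K$. Averaging it over $u'\in[1-\tau,1)$ gives $\sigma(u)\ge\bar\sigma-\varepsilon K$ for every $u\le1-\tau$. With (\ref{ends}), this yields $\int_0^1\sigma\ge\bar\sigma-\varepsilon K\ge\sigma(0)-2\varepsilon K$. Now use (\ref{goal}). $\square$

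\medskip\noindent{\it Proof of Theorem 3.} Put $\varepsilon_1=\varepsilon^2/16$. A nonnegative integer variable of mean $z$ has entropy at most $G(z)=(1+z)\log(1+z)-z\log z$, which is increasing and concave. So (\ref{Ibin}) gives $\cI_t\le KG(\beta t)$. Choose $0<t_0\le1/4$ with $G(2\beta t_0)\le\varepsilon_1$ and $2\beta t_0\le\varepsilon_1$.

By (\ref{It}) and (\ref{Ibin}), $s(t_0)-s(2t_0)\le\beta K/t_0$. Divide $[t_0,2t_0]$ into $\lceil\beta/(t_0\varepsilon_1)\rceil$ intervals of equal length $\tau$. One of them, $[t,t+\tau]$, has $s(t)-s(t+\tau)\le\varepsilon_1K$. The length $\tau$ depends only on $\beta$ and $\varepsilon$.

Take $T=T_t$ and define the phase as $J=A_TX_T$. Each phase is a product $\Omega_j=\Omega_j^{\rm in}\times\Omega_j^{\rm out}$ of subsystems on $T$ and $E\setminus T$, with values $j$ and $b-j$. Their gaps add. The second factor is the residual ensemble $\Omega^t$, and the first has the law of $\Omega^{1-t}$. Consider the four nonnegative quantities
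\[
\log\frac{|\Omega|}{|\Omega_J|},\qquad\Delta(\Omega_J^{\rm in}),\qquad s^t(0)-s^t(\tau),\qquad\sum_kJ_k.
\]
By (\ref{It}), (\ref{res}) and (\ref{cut}), their means are at most $\cI_t$, $\cI_t$, $s(t)-s(t+\tau)$ and $t\beta K$. Each of these is at most $\varepsilon_1K$.

Fix $T$ so that the sum of the four has mean at most $4\varepsilon_1K$ over the phases. By Markov's inequality, this sum is at most $\varepsilon K/4$ outside a family of weight at most $\varepsilon$. Take $\delta$ from Lemma 6 with parameters $\tau$ and $\varepsilon/4$. If a remaining phase has $\chi(p_j)\le\delta K$, then so does its second factor, and
\[
\Big|\Delta(\Omega_j^{\rm out})-\sum_k\omega(b_k-j_k)\Big|\le\varepsilon K/2.
\]
Finally $0\le\omega(n+1)-\omega(n)\le1$, so replacing $b-j$ by $b$ changes the sum by at most $\sum_kj_k$. Both inequalities in (\ref{cav}) follow. $\square$

The proof allows $E$ to be any finite set. For instance, let $\Omega$ be the set of perfect matchings of any $r$-uniform hypergraph on $K$ vertices that has one. We may take $\delta\le\varepsilon$. A nonexceptional phase with marginals $p$ and $\chi(p)\le\delta K$ then gives
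\[
\log|\Omega|=\sum_ep_e\log(1/p_e)-(1-1/r)K+O(\varepsilon K).
\]
Upper bounds of this form are what the entropy method provides \cite{entropymethod}. Here the matching lower bound is obtained without the density or quasirandomness hypotheses of \cite{designs}.

{\it The maximum-entropy ensemble.}
In applications one replaces the true marginals by the vector $p^*$ that maximizes $S$ on $\{q\in[0,1]^E:Aq=b\}$. Write $S^*=S(p^*)$. Every $q$ in this polytope satisfies the Pythagorean identity $S^*-S(q)=D(q\|p^*)$ \cite{Csiszar}. Our theorems measure the effect of the replacement.

\medskip\noindent{\bf Corollary.} {\it (a) For any nonempty ensemble (\ref{lin}) and any optimal partition, put $D^*=\avg{D(p_j\|p^*)}$. Then}
\[
S^*-N\Sigma=\Lambda(p^*)+D^*+O\big(K\log(2r+D^*/K)+\log\log N\big).
\]
{\it (b) Consider ensembles as in Theorem 3, with $r,\beta$ fixed and $K\to\infty$. Suppose that $\chi(p^*)\le K^{1-c}$ for a constant $c>0$, and that $S^*-N\Sigma=o(K\log K)$. Then there are partitions in which $e^{o(K)}$ phases, of total weight $1-o(1)$, satisfy}
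\[
S^*-N\Sigma=\sum_k\omega(b_k)+D(p_j\|p^*)+o(K).
\]

\noindent{\it Proof.} (a) Theorem 2 gives $S^*-N\Sigma=D^*+\avg{\Lambda_j}-H(J)+O(\cE)$. By convexity, $D(p\|p^*)\le D^*$. Lemma 2(a) and Jensen's inequality therefore place both $\avg{\Lambda_j}$ and $\Lambda(p)$ within $\frac K2\log(2+4r^2D^*/K)$ of $\Lambda(p^*)$. The bound on $H(J)$ in Theorem 2 completes the proof.

(b) For fixed $\varepsilon$, the nonexceptional phases of Theorem 3 have $D(p_j\|p^*)\le S^*-\log|\Omega_j|=o(K\log K)$. Lemma 5 with $M=K^{c/4}$ gives $\chi(p_j)=o(K)$, so (\ref{cav}) holds for all of them once $K$ is large. There are at most $e^{\varepsilon K}$ such phases. Let $\varepsilon$ tend to zero slowly. $\square$

For bounded $r$ and $K\ge\log\log N$, part (a) says that $N\Sigma=S^*-\Lambda(p^*)+O(K)$ if and only if $D^*=O(K)$.

{\it Conclusions.}
Under local linear constraints, the link probabilities of the phases determine the gap between the Shannon and Gibbs entropies. For every feasible value of the constraints it is a log-determinant, with mean error $O(K+\log\log N)$. For counting constraints of bounded mean value, in typical phases of small overlap, it is the cavity sum up to $o(K)$. For arbitrary constraints, the mutual information between two random halves of the network decides whether equivalence can be recovered by a splitting of subextensive cost.

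The theorems do not compute the link probabilities of the phases, which can differ from the maximum-entropy ones. We also leave open whether $H(J)=O(\cE)$ always holds in Theorem 2, and what replaces the determinant for nonlinear constraints.

\end{document}
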